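# Universal Sensing of Sparse Precision Matrices: a Phase Transition in the Number of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a Gaussian graphical model on $p$ variables when each sample $x$ is seen only through $m$ fixed linear sensors, $y=\Phi x$. A bounded-degree model has $O(p)$ parameters and the covariance of $y$ has about $m^2/2$ entries. This suggests that one matrix $\Phi$ with roughly $\sqrt p$ rows identifies all such models. We show that this is false in general, and we find the correct exponent. For precision matrices with degree at most $\Delta\ge3$ and spectrum in $[1,\kappa]$, the least number of sensors is $p^{\beta}$ up to logarithmic factors, where
$$\beta=\max\Big\{\frac12,\ 1-\frac{2\log(1/q)}{\log(\Delta-1)}\Big\},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The lower bound holds for every sensing matrix, with unlimited samples, even when all edge weights are bounded away from zero. The upper bound follows from a restricted isometry property. With the same number of sensors, a polynomial-time algorithm attains the minimax Frobenius error.

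## 1. Introduction

Networks of conditional dependencies are a standard description of multivariate data in genomics and neuroscience. For a vector $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, the network is the support of the *precision matrix* $\Theta=\Sigma^{-1}$. When the coordinates of $x$ are observed, a sparse $\Theta$ can be estimated by the graphical lasso [9] or by CLIME [5]. Many acquisition devices, however, such as pooled assays or electrode arrays, return only a few linear combinations of the variables.

### 1.1 Learning graphical models through fixed sensors

We consider observations
$$y_t=\Phi x_t\in\mathbb R^m,\qquad x_1,\dots,x_n\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Theta^{-1}),$$
where $\Phi\in\mathbb R^{m\times p}$ is known and is the same for all samples. The law of the data depends on $\Theta$ only through $\Phi\Sigma\Phi^\top$.

Dasarathy, Shah, Bhaskar and Nowak [6] showed that about $\sqrt p\log p$ sensors suffice when the *covariance* has sparse rows. Zhang, Abdi and Fekri [17] studied the minimal number of sensors for a sparse *precision matrix*. They obtained $p^{0.8}$, under additional assumptions, for a model fixed before $\Phi$ is drawn. Since a device is built once and then used on whatever system it meets, we ask the following question.

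**Objective.** *How many rows must a single matrix $\Phi$ have so that the law of $\Phi x$ determines the graph of every sparse, well-conditioned Gaussian model?*

### 1.2 Contributions

1. We determine this number up to logarithmic factors. Its exponent is $1/2$ when $(\Delta-1)q^4\le1$. Beyond this threshold the exponent increases continuously, and it tends to $1$ as $\Delta$ or $\kappa$ grows.
2. Beyond the threshold, we show that *any* matrix with too few rows has an invisible edge. Two models that differ by exactly one strong edge then produce the same observations in law.
3. We give a polynomial-time decoder that works with the optimal exponent, for all models at once. Its Frobenius error matches a lower bound valid for every sensing matrix.

### 1.3 Organization

Section 2 states the bounds on the number of sensors, and Section 3 presents the decoder. The ingredients of the lower and upper bounds are given in Sections 4 and 5. Complete proofs are in Appendix A.

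### 1.4 Notations and definitions

We write $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry of a matrix. A matrix is *$s$-sparse* if each row and each column has at most $s$ nonzero entries. The *graph* of a symmetric matrix is its off-diagonal support. For $i\ne j$, we set $F_{ij}=e_ie_j^\top+e_je_i^\top$.

Throughout, $\Delta\ge3$ and $\kappa>1$ are fixed. Unless stated otherwise, the constants $c,C>0$ depend only on them and may change from line to line. The dimension $p$ is always assumed large enough in terms of the fixed parameters. We set
$$b=\Delta-1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=1-\frac{2\log(1/q)}{\log b},\qquad\beta=\max\{1/2,\alpha\}.$$
Thus $q^2=b^{\alpha-1}$ and $\beta<1$.

## 2. Recovery guarantees

### 2.1 Model set and universal sensors

Our model set is
$$\mathfrak M=\{\Theta=\Theta^\top:\ I\preceq\Theta\preceq\kappa I,\ \text{the graph of }\Theta\text{ has maximum degree at most }\Delta\},$$
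and $\mathfrak S=\{\Theta^{-1}:\Theta\in\mathfrak M\}$ is the corresponding set of covariances. For $\rho\ge0$, we denote by $\mathfrak M_\rho$ the set of models in $\mathfrak M$ whose nonzero off-diagonal entries have magnitude at least $\rho$.

**Definition 1.** A matrix $\Phi$ is *universal* for $\mathfrak M_\rho$ if any two $\Theta,\Theta'\in\mathfrak M_\rho$ with $\Phi\Theta^{-1}\Phi^\top=\Phi\Theta'^{-1}\Phi^\top$ have the same graph. The least number of rows of such a matrix is $m^\star(p,\rho)$.

This requirement is weak: it allows unlimited samples and computation, and it asks only for the graph. Our upper bound gives more, namely a restricted isometry property (RIP) on the set of secants $\mathfrak S-\mathfrak S$.

As in [15], we pass between covariances and precision matrices through
$$\Sigma-\Sigma'=\Sigma(\Theta'-\Theta)\Sigma',\qquad \kappa^{-2}\|\Theta-\Theta'\|_F\le\|\Sigma-\Sigma'\|_F\le\|\Theta-\Theta'\|_F.\tag{1}$$
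These relations hold whenever $\Theta$ and $\Theta'$ are symmetric with spectra in $[1,\kappa]$.

### 2.2 Main theoretical result

**Theorem 1.** *There is $\rho_0=\rho_0(\Delta,\kappa)>0$ such that, for all $\rho\in[0,\rho_0]$,*
$$p^{\beta}(\log p)^{-C}\le m^\star(p,\rho)\le p^{\beta}(\log p)^{C}.$$

For example, take $\Delta=17$. The exponent equals $1/2$ for all $\kappa\le9$. It is about $0.79$ for $\kappa=49$ and about $0.86$ for $\kappa=100$.

Theorem 1 follows from the next two results. The first gives the lower bound.

**Theorem 2.** *Let $\Phi\in\mathbb R^{m\times p}$ be arbitrary, and suppose that one of the following holds:*

1. *$m(m+1)/2<\lfloor p/2\rfloor$;*
2. *$\alpha>0$ and $m\le c\,p^\alpha/\log^4p$.*

*Then there are $\Theta,\Theta'\in\mathfrak M_{\rho_0}$ with different graphs and $\Phi\Theta^{-1}\Phi^\top=\Phi\Theta'^{-1}\Phi^\top$. In case 2, $\Theta'$ is obtained from $\Theta$ by adding one edge and changing nothing else.*

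For the upper bound, let $m=2\ell$. Let $\Phi$ stack two independent matrices $A,B\in\mathbb R^{\ell\times p}$ with i.i.d. $\mathcal N(0,1)$ entries. The cross-covariance of the two groups of sensors determines $\mathcal A(\Sigma)$, where
$$\mathcal A(X)=\tfrac1\ell AXB^\top,\qquad\text{with adjoint}\qquad\mathcal A^*(Y)=\tfrac1\ell A^\top YB .$$

**Theorem 3.** *Fix $\delta\in(0,1)$ and an integer $s\ge1$. There is $C=C(\Delta,\kappa,\delta,s)$ such that, if $p^\beta\log^Cp\le\ell\le p$, the following holds with probability at least $1-1/p$. For all $X\in\mathfrak S-\mathfrak S$ and all $s$-sparse $H$,*
$$(1-\delta)\|X\|_F\le\|\mathcal A(X)\|_F\le(1+\delta)\|X\|_F,\tag{2}$$
$$|\langle\mathcal A(X),\mathcal A(H)\rangle-\langle X,H\rangle|\le\delta\|X\|_F\|H\|_F.\tag{3}$$

By (2), $\mathcal A$ is injective on $\mathfrak S$, so $\Phi$ is universal. Inequality (3) is used by the decoder.

**Remark 1 (Origin of the exponent).** A column of $\Sigma$ can carry squared norm of order $q^{2L}$ at graph distance $L$ from its index, spread over $b^L$ vertices. At the distance $L=\log_bp$, where most vertices have been reached, this squared norm is $p^{\alpha-1}$. On the other hand, a typical column of $\Phi$ can be cancelled by the other columns using coefficients of squared norm about $m/p$. So when $m\ll p^\alpha$, a whole column of $\Sigma$ can lie in $\ker\Phi$.

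### 2.3 Connection to prior works

The closest result is that of Zhang, Abdi and Fekri [17]. It concerns one fixed model, and it assumes the irrepresentable condition and a bound on the absolute row sums of $\Sigma$. Its error bound does not vanish as $n\to\infty$ with $m$ fixed. Theorem 3 needs neither assumption and holds for all models at once. Under their row-sum bound, Remark 3 below lowers the number of sensors from $p^{0.8}$ to $\sqrt p\log^2p$. Without it, Theorem 2 shows that no exponent smaller than $1$ is sufficient for all $(\Delta,\kappa)$. We know of no earlier lower bound for this problem beyond parameter counting.

Vayer, Lasalle, Gribonval and Gonçalves [15] prove an RIP on $\mathfrak S$ from $O(p\log p)$ numbers $a_j^\top\Sigma a_j$. Each number uses its own vector $a_j$, so more than $p$ linear forms of each sample are needed. With $m$ sensors, by contrast, one has access to about $m^2/2$ numbers. Theorem 2 shows that these can be insufficient even when there are polynomially more of them than there are parameters.

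Other models avoid this obstruction by drawing a new projection for each sample [3], or by querying entries of $\Sigma$ adaptively [13].

### 2.4 Limitations of Theorem 1

Theorem 1 says nothing about the number of samples. Moreover, the decoder suggested by (2) minimizes a residual over the non-convex set $\mathfrak S$. The next section addresses both points.

## 3. Towards efficient recovery

### 3.1 Approximate projection on the model set

Let $K$ be symmetric. In each row $i$, let $N_i$ index $\Delta$ off-diagonal entries of largest magnitude. Let $G$ be the graph of pairs $\{i,j\}$ with $j\in N_i$ and $i\in N_j$. We define $\operatorname{Proj}(K)$ as the Frobenius projection of $K$ on the convex set
$$\{\Psi=\Psi^\top:\ I\preceq\Psi\preceq\kappa I,\ \text{the graph of }\Psi\text{ is contained in }G\}\subseteq\mathfrak M .$$

**Lemma 1.** *For all symmetric $K$ and all $\Theta\in\mathfrak M$,*
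$$\|\operatorname{Proj}(K)-\Theta\|_F\le(4+2\sqrt\Delta)\|K-\Theta\|_F.$$

It matters that the output belongs to $\mathfrak M$ itself. Beyond the threshold, relaxing the degree or the spectrum by a constant factor would increase the exponent $\beta$.

### 3.2 Algorithmic solution

The input of the decoder is the empirical cross-covariance
$$S=\frac1{n\ell}\sum_{t=1}^n(Ax_t)(Bx_t)^\top .$$
The parameter $s=s(\Delta,\kappa)$ is a constant, specified in Appendix A.4.

**Algorithm 1.** Set $\Theta_0=I$. For $k=0,1,\dots$:

1. Compute $Z=\mathcal A^*(S-\mathcal A(\Theta_k^{-1}))$. Let $E$ be a nearest $s$-sparse matrix to $Z$ in Frobenius norm.
2. Let $M$ be the Frobenius projection of $\Theta_k^{-1}+E$ on the symmetric matrices with spectrum in $[1/\kappa,1]$.
3. Set $\Theta_{k+1}=\operatorname{Proj}(M^{-1})$.

Step 1 is a maximum-weight degree-constrained subgraph problem on a bipartite graph, which is solved by network flows. Step 2 is an eigendecomposition, and step 3 is a strictly feasible semidefinite program. Each iteration therefore takes polynomial time. As usual, we treat these numerical subproblems as solved exactly.

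The scheme is a form of iterative hard thresholding [4] with an approximate projection [11]. A related alternation between a gradient step and a graphical lasso step appears in [15], without a convergence proof.

**Theorem 4.**

1. *Let $p^\beta\log^Cp\le m=2\ell\le p$. With probability at least $1-2/p$, the Gaussian matrix $\Phi$ has the following property. For every $\Theta\in\mathfrak M$ and every $n\ge\log p$, the iterate $\widehat\Theta=\Theta_{\lceil\log_2n\rceil}$ satisfies*
$$\|\widehat\Theta-\Theta\|_F^2\le C\,\frac{p^3\log p}{m^2n}$$
*with probability at least $1-1/p$ over the samples.*
2. *For every $\Phi\in\mathbb R^{m\times p}$, every $n$ and every estimator $\widehat\Theta$, there is $\Theta\in\mathfrak M$ such that, with probability at least $1/2$,*
$$\|\widehat\Theta-\Theta\|_F^2\ge c\min\Big\{p,\ \frac{p^3\log p}{m^2n}\Big\}.$$

In particular, for $\rho>0$, thresholding $\widehat\Theta$ at $\rho/2$ recovers the graph of any $\Theta\in\mathfrak M_\rho$ once $n\ge Cp^3\log p/(m\rho)^2$.

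## 4. Invisible edges for Theorem 2

By (1), if columns $i$ and $j$ of $\Sigma$ lie in $\ker\Phi$, then changing the entry $\Theta_{ij}$ does not change $\Phi\Sigma$. We therefore look for kernel vectors that are columns of a covariance in $\mathfrak S$.

In this section $\alpha>0$. We set
$$r=\frac2{2-\alpha}\in(1,2),\qquad\tau=b^{-1/r},\qquad\text{so that}\qquad b\tau^r=1,\quad b\tau^2=q^2 .$$

The first step shows that, in any matrix with few rows, many columns are combinations of a common set of columns with coefficients that are small in $\ell_r$.

**Lemma 2.** *Let $a_1,\dots,a_P\in\mathbb R^m$, let $1\le N<P$ and $\eta\in(0,1]$, and assume that $m\le\frac12\eta^2(N/2)^\alpha$. Then there is a set $J$ of $N$ indices such that at least $(P-N)/2$ indices $i\notin J$ satisfy*
$$a_i=\sum_{j\in J}w^{(i)}_ja_j\qquad\text{with}\qquad\|w^{(i)}\|_r\le\eta .$$

The proof uses the rank bound for perturbed identity matrices [2]. Estimates of this type are classical in the theory of widths [10].

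The second step arranges a kernel vector along a bounded-degree graph.

**Proposition 1.** *Let $\Phi_0$ have $P=\lfloor p/2\rfloor$ columns and at most $c\,p^\alpha/\log^4p$ rows. There are an index $o$, a vector $v\in\ker\Phi_0$ and a matrix $\Gamma\in\mathbb R^{P\times P}$ with the following properties.*

1. *$\|\Gamma\|\le q$, row $o$ of $\Gamma$ is zero, and $(I-\Gamma)v=e_o$.*
2. *The graph of $(I-\Gamma)^\top(I-\Gamma)$ has maximum degree at most $\Delta$, and $o$ has degree at most $\Delta-1$.*
3. *The nonzero off-diagonal entries of $(I-\Gamma)^\top(I-\Gamma)$ have magnitude at least $\min\{q/\sqrt b,\ q^2/16\}$.*

*Intuition of the proof.* We place the values $\pm\tau^{\text{depth}}$ on a $b$-ary tree. Each level contributes at most $1$ to the $r$-th power of the $\ell_r$ norm. By Lemma 2 and a suitable choice of signs, the image of this vector under $\Phi_0$ is cancelled by a correction that is small in $\ell_r$. Each entry of the correction is then attached to two leaves whose contributions nearly cancel. This produces a small value using only strong edges.

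## 5. Covering numbers and concentration inequalities for Theorem 3

In this section $\sqrt p\le\ell\le p$. We split each secant into a short-range part and a long-range part.

### 5.1 Decomposing the secants

Set $\mu=(\kappa+1)/2$, $\nu=(\kappa-1)/2$ and $J(\Theta)=(\mu I-\Theta)/\nu$. Then $\|J(\Theta)\|\le1$ for $\Theta\in\mathfrak M$. Let $U_L(\Theta)=T_L(J(\Theta))$, where $T_L$ is the Chebyshev polynomial of degree $L$.

For $z\in[-1,1]$ we have
$$\mu-\nu z=\frac{(\sqrt\kappa+1)^2}4(1+q^2-2qz),\qquad\frac{1-q^2}{1+q^2-2qz}=1+2\sum_{L\ge1}q^LT_L(z).$$
Therefore
$$\Theta^{-1}=\sum_{L\ge0}c_LU_L(\Theta),\qquad c_0=\kappa^{-1/2},\qquad c_L=2\kappa^{-1/2}q^L\quad(L\ge1).$$
This is the decay rate of Demko, Moss and Smith [7].

Each $U_L(\Theta)$ has norm at most $1$ and vanishes on pairs at graph distance more than $L$. A ball of radius $L$ contains at most $1+\Delta(b^L-1)/(b-1)\le3b^L$ vertices.

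For $\Theta,\Theta'\in\mathfrak M$, put $D=\Theta'-\Theta$ and $X=\Sigma-\Sigma'=\Sigma D\Sigma'$. Define
$$X_{\le L_0}=\sum_{L,L'\le L_0}c_Lc_{L'}\,U_L(\Theta)\,D\,U_{L'}(\Theta').$$
The matrix $D$ is $(2\Delta+1)$-sparse. Together with (1), this gives
$$X_{\le L_0}\ \text{is }9(2\Delta+1)b^{2L_0}\text{-sparse},\qquad\|X-X_{\le L_0}\|_F\le Cq^{L_0}\|X\|_F.\tag{4}$$

### 5.2 Controlling the short-range part

Let $\mathcal K$ be the set of $p\times p$ matrices $X$ such that
$$\sum_i\Big(\sum_j|X_{ij}|\Big)^2\le1\qquad\text{and}\qquad\sum_j\Big(\sum_i|X_{ij}|\Big)^2\le1.$$
By the Cauchy–Schwarz inequality, an $s$-sparse matrix with $\|X\|_F\le1$ belongs to $\sqrt s\,\mathcal K$.

**Proposition 2.** *Let $R\ge1$, $\varepsilon\in(0,1)$ and $\ell\ge C\varepsilon^{-1}R\sqrt p\log^2p$. With probability at least $1-p^{-2}$, every $X\in R\mathcal K$ with $\|X\|_F\le1$ satisfies*
$$\big|\|\mathcal A(X)\|_F^2-\|X\|_F^2\big|\le\varepsilon.$$

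### 5.3 Controlling the long-range part

The long-range part has small norm by (4). However, $\mathcal A$ may amplify it, and this is where the exponent $\alpha$ enters. Let $L_1=\lceil2\log p/\log(1/q)\rceil$ and
$$\mathcal U(L,k)=\{U_L(\Theta)H:\ \Theta\in\mathfrak M,\ \|H\|\le1,\ H\text{ has at most }k\text{ nonzero entries}\}.$$

**Lemma 3.** *For $0\le L\le L_1$ and $1\le k\le(2\Delta+1)p$, the set $\mathcal U(L,k)$ contains a $p^{-2}$-net, in operator norm, of cardinality at most $\exp(C\min\{kb^L,p\}\log p)$.*

**Lemma 4.** *Let $\mathcal U,\mathcal V$ be finite sets of $p\times p$ matrices of norm at most $1$ and rank at most $k$. Suppose that $\log|\mathcal U|\le h$ and $\log|\mathcal V|\le h'$, where $h,h'\ge k$. With probability at least $1-3e^{-\min\{h,h'\}}$,*
$$\max_{U\in\mathcal U,\,V\in\mathcal V}\|AUV^\top B^\top\|_F\le\ell\sqrt k+C\big(\sqrt{\ell h}+\sqrt{\ell h'}+\sqrt{hh'}\big).$$

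**Remark 2.** The last term is the geometric mean of $h$ and $h'$, and not their sum. This allows each of the two decay factors $q^L,q^{L'}$ to offset the entropy of its own side.

**Proposition 3.** *Let $\ell\ge p^\beta$. With probability at least $1-p^{-2}$, for all $\Theta,\Theta'\in\mathfrak M$ and all $L_0\ge0$,*
$$\|\mathcal A(X-X_{\le L_0})\|_F\le C\Big(q^{L_0}\log p+\sqrt{p^\beta/\ell}\,\log^4p\Big)\|X\|_F .$$

**Remark 3 (Bounded row sums).** Suppose, as in [17], that the absolute row sums of $\Sigma$ and $\Sigma'$ are at most $K$. Let $d$ be the vector of absolute row sums of $D$. The absolute row sums of $\Sigma D\Sigma'$ are bounded entrywise by $K|\Sigma|d$, where $|\Sigma|=(|\Sigma_{ij}|)$ has norm at most $K$. The same argument applies to columns. Hence
$$X/\|X\|_F\in K^2\kappa^2\sqrt{2\Delta+1}\;\mathcal K .$$
On this subclass, Proposition 2 alone gives (2) with $O(K^2\sqrt p\log^2p)$ sensors.

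## 6. Conclusion & perspectives

We have determined, up to logarithmic factors, how many fixed sensors identify all bounded-degree Gaussian graphical models of a given condition number. The answer compares the growth of balls in the graph with the decay of correlations. It agrees with parameter counting only when $(\Delta-1)q^4\le1$. The optimal exponent and the optimal Frobenius rate are both attained in polynomial time.

Several questions remain. We have not optimized the logarithmic factors, and our sensing matrix is not explicit. We do not claim that the sample size given after Theorem 4 is optimal for exact graph recovery. Finally, it would be interesting to find the corresponding exponent for directed and latent-variable models.

## Appendix A. Proofs

### A.1 Results used from the literature

**(F1) Gaussian concentration** [16, Theorem 5.32 and Proposition 5.34]. Let $G$ be a standard Gaussian matrix with $\ell$ rows, and let $M$ be fixed. Each of the bounds
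$$\|GM\|_F\le\sqrt\ell\|M\|_F+u\|M\|,\qquad\|GM\|\le(\sqrt\ell+\sqrt{\operatorname{rank}M}+u)\|M\|$$
fails with probability at most $e^{-u^2/2}$.

Let $\mathcal E$ be the event that $\|A\|,\|B\|\le3\sqrt p$ and that all columns of $A$ and $B$ have norm at most $2\sqrt\ell$. For $\sqrt p\le\ell\le p$, (F1) gives $\mathbb P(\mathcal E)\ge1-p^{-3}$.

**(F2) Schur's test.** If all absolute row and column sums of $M$ are at most $a$, then $\|M\|\le a$.

**(F3) Matrix Bernstein inequality** [14, Theorem 1.6]. Let $W$ be a $p\times p$ matrix with independent centered entries bounded by $a$. If their variances sum to at most $\sigma^2$ in each row and each column, then
$$\mathbb P(\|W\|\ge u)\le2p\exp\big(-u^2/(2\sigma^2+2au/3)\big).$$

**(F4) Suprema of chaos processes** [12, Theorem 3.1 and (2.1)]. Let $\mathcal T$ be a set of matrices with radii $d_F$ and $d_{\rm op}$ in Frobenius and operator norm. Let $\gamma_2$ be its Talagrand functional for the operator norm, which satisfies
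$$\gamma_2\le C\int_0^{d_{\rm op}}\sqrt{\log\mathcal N(\mathcal T,\|\cdot\|,u)}\,du,$$
where $\mathcal N$ denotes the covering number. For a standard Gaussian vector $\xi$,
$$\sup_{M\in\mathcal T}\big|\|M\xi\|_2^2-\|M\|_F^2\big|\le C\big(\gamma_2(\gamma_2+d_F)+d_Fd_{\rm op}\big)+u$$
except with probability $2\exp\big(-c\min\{u^2/(d_{\rm op}^2(\gamma_2+d_F)^2),\ u/d_{\rm op}^2\}\big)$.

### A.2 Proofs of Section 4 and of Theorem 2

**Proof of Lemma 2.** Say that a set $J$ *spans* $i$ if $a_i=\sum_{j\in J}w_ja_j$ for some $w$ with $\|w\|_r\le\eta$. Fix a set $W$ of $N+1$ indices. Let $W_0$ be the set of $i\in W$ that are not spanned by $W\setminus\{i\}$, and let $u=|W_0|$. We claim that $u\le N/2$, and we may assume that $u\ge1$.

The exponent conjugate to $r$ is $r'=2/\alpha>2$. By convex separation, each $i\in W_0$ has a vector $y_i\in\mathbb R^m$ with
$$\langle y_i,a_i\rangle=1,\qquad\big\|(\langle y_i,a_j\rangle)_{j\in W\setminus\{i\}}\big\|_{r'}\le1/\eta .$$
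The matrix $G=(\langle y_i,a_j\rangle)_{i,j\in W_0}$ has rank at most $m$ and trace $u$. By Hölder's inequality,
$$\|G\|_F^2\le u(1+\eta^{-2}u^{1-\alpha})\le2\eta^{-2}u^{2-\alpha}.$$
Since $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$, we get $u^\alpha\le2m/\eta^2\le(N/2)^\alpha$. This proves the claim.

Now draw $W$ uniformly, draw $i$ uniformly in $W$, and put $J=W\setminus\{i\}$. By the claim, $J$ spans $i$ with probability at least $1/2$. Given $J$, the index $i$ is uniform outside $J$. Hence some $J$ spans at least half of the remaining indices. ∎

**Proof of Proposition 1.** Let $R$ be the largest integer with $11b^{R+2}\le P$. Put $N=b^R$ and $t=\lceil\log_b(R+1)\rceil$. Then $N\ge cp$ and $t\le R$.

*The tree.* Start from a complete $b$-ary tree of depth $t$, and choose $R+1$ of its leaves. For $l=0,\dots,R$, grow a complete $b$-ary tree of depth $l+2$ from the $l$-th chosen leaf. Call the $b^{l+2}$ leaves of this subtree the *terminals of class $l$*. They have depth $t+l+2$.

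The resulting tree $\mathcal T$ has at most $2b^t+4b^{R+2}\le5b^2N$ vertices. Write $|x|$ for the depth of a vertex $x$. Since $b\tau^r=1$ and all depths are at most $2R+2$,
$$\sum_{x\in\mathcal T}\tau^{r|x|}\le2R+3 .$$

*The kernel vector.* Let
$$\eta=\tfrac q2\,\tau^{t+2}(2R+3)^{-1/r}.$$
As $b^t\le b(R+1)$ and $r>1$, we have $\eta\ge c/\log^2p$. So Lemma 2 applies to the columns of $\Phi_0$, provided the constant in the statement is small enough. It gives a set $J$ and at least $(P-N)/2\ge5b^2N$ indices outside $J$ that are spanned by $J$. Identify the vertices of $\mathcal T$ with distinct such indices, and let $o$ be the root.

For any signs $\epsilon_x$, the vector
$$v=\sum_{x\in\mathcal T}\epsilon_x\tau^{|x|}\big(e_x-w^{(x)}\big)$$
belongs to $\ker\Phi_0$. For independent uniform signs, Jensen's inequality and $r\le2$ give
$$\mathbb E\|v_J\|_r^r\le\sum_{j\in J}\Big(\sum_x\tau^{2|x|}(w^{(x)}_j)^2\Big)^{r/2}\le\sum_x\tau^{r|x|}\|w^{(x)}\|_r^r\le(2R+3)\eta^r .$$
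Fix signs such that $\|v_J\|_r\le\frac q2\tau^{t+2}$. After a global change of sign, we may assume that $v_o=1$.

*Attaching $J$.* Sort $J$ by decreasing $|v_j|$. If $j$ has rank in $[b^l,b^{l+1})$, where $0\le l\le R$, then
$$|v_j|\le b^{-l/r}\|v_J\|_r\le\tfrac q2\,\tau^{t+l+2}.$$
Assign to each such $j$ two terminals $x,x'$ of class $l$, using each terminal at most once. This is possible because $2b^{l+1}\le b^{l+2}$. Put $z_j=v_j/(2\tau^{t+l+2})$, so that $|z_j|\le q/4$, and define
$$\Gamma_{jx}=\epsilon_x(z_j+q/2),\qquad\Gamma_{jx'}=\epsilon_{x'}(z_j-q/2).$$
Then $\Gamma_{jx}v_x+\Gamma_{jx'}v_{x'}=v_j$. For a vertex $x\in\mathcal T$ with parent $y$, define $\Gamma_{xy}=v_x/v_y=\pm\tau$. All other entries of $\Gamma$ are zero. By construction, row $o$ is zero and $\Gamma v=v-e_o$.

*The norm.* The nonzero entries of $\Gamma$ form blocks that occupy disjoint rows and disjoint columns. A parent and its children give a block of norm $\sqrt b\,\tau=q$. An index $j\in J$ and its two terminals give a block of norm $(q^2/2+2z_j^2)^{1/2}\le q$. Hence $\|\Gamma\|\le q$.

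*The graph.* The matrix $I-\Gamma-\Gamma^\top+\Gamma^\top\Gamma$ has three disjoint kinds of edges:

- the edges of $\mathcal T$, of magnitude $\tau=q/\sqrt b$;
- the edges from an index $j\in J$ to its terminals, of magnitude at least $q/4$;
- the edge between the two terminals of an index $j$, of magnitude $|\Gamma_{jx}\Gamma_{jx'}|\ge q^2/16$.

The root has degree $b$, and the other non-terminal vertices of $\mathcal T$ have degree at most $b+1=\Delta$. Terminals have degree at most $3\le\Delta$, and elements of $J$ have degree $2$. ∎

**Proof of Theorem 2.** Set
$$\sigma_0=\frac{\kappa+1}{2\kappa},\qquad t_0=\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\},\qquad\rho_0=\min\Big\{\frac{t_0}3,\frac q{\sqrt b},\frac{q^2}{16}\Big\}.$$
Note that $\sigma_0(1\pm t_0)\in[1/\kappa,1]$.

*Case 1.* Let $F_k=F_{2k-1,2k}$ for $k\le\lfloor p/2\rfloor$. The symmetric $m\times m$ matrices $\Phi F_k\Phi^\top$ are linearly dependent. So there is a relation $\sum_kw_k\Phi F_k\Phi^\top=0$ with $w_j=\max_k|w_k|=1$ for some $j$. With $t=t_0/3$, define
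$$\Sigma=\sigma_0\Big(I+2t\sum_{k\ne j}F_k\Big),\qquad\Sigma'=\Sigma+\sigma_0t\sum_kw_kF_k .$$
Then $\Phi\Sigma\Phi^\top=\Phi\Sigma'\Phi^\top$.

Both matrices are block diagonal. Their $2\times2$ blocks have the form $\sigma_0\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$ with $\theta\in\{0\}\cup[t,3t]$. The inverse of such a block has off-diagonal magnitude $\theta/(\sigma_0(1-\theta^2))\ge\theta$. So both inverses lie in $\mathfrak M_{\rho_0}$, and only the second contains the edge $\{2j-1,2j\}$.

*Case 2.* Apply Proposition 1 to two disjoint sets of $\lfloor p/2\rfloor$ columns of $\Phi$. This gives roots $i,j$ and vectors $v,v'\in\ker\Phi$. Let $\Gamma$ be the direct sum of the two matrices, padded with zeros if $p$ is odd. For $\theta\in\{0,q\}$, put
$$K_\theta=(I-\Gamma)^\top(I-\Gamma)+\theta F_{ij}.$$

We first bound the spectrum of $K_\theta$. Let $x$ be a unit vector, let $z$ be $x$ with coordinates $i$ and $j$ set to zero, and let $u=\|z\|_2$. Rows $i$ and $j$ of $\Gamma$ vanish, so
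$$x^\top K_\theta x=(1-u^2)+\|z-\Gamma x\|_2^2+2\theta x_ix_j .$$
Here $\|\Gamma x\|_2\le q$ and $|2\theta x_ix_j|\le q(1-u^2)$. It follows that
$$x^\top K_\theta x\le(1+q)(1-u^2)+(u+q)^2=(1+q)^2-q(1-u)^2 .$$
If $u\ge q$, it also follows that
$$x^\top K_\theta x\ge(1-q)(1-u^2)+(u-q)^2=(1-q)^2+q(1-u)^2 .$$
If $u<q$, then $x^\top K_\theta x\ge(1-q)(1-q^2)\ge(1-q)^2$.

Since $(1+q)^2/(1-q)^2=\kappa$, the matrices
$$\Theta=K_0/(1-q)^2,\qquad\Theta'=K_q/(1-q)^2$$
have spectra in $[1,\kappa]$. By Proposition 1 they belong to $\mathfrak M_{\rho_0}$, and they differ only by the edge $\{i,j\}$.

Finally, $K_0v=(I-\Gamma)^\top e_i=e_i$, and similarly $K_0v'=e_j$. Thus $\Phi\Sigma e_i=\Phi\Sigma e_j=0$. By (1),
$$\Phi(\Sigma-\Sigma')=\frac q{(1-q)^2}\,\Phi\Sigma F_{ij}\Sigma'=0 .\qquad∎$$

### A.3 Proofs of Section 5 and of Theorem 3

**Proof of Proposition 2.** *Covering $\mathcal K$.* We use random sparsification, as in [1]. Fix $X\in\mathcal K$ and $u\in[1/p,1]$. Let $a_i$ and $a'_j$ be the absolute row and column sums of $X$, and put $\omega_{ij}=\max\{a_i,a_j'\}$. Deleting the entries with $\omega_{ij}\le u$ changes $X$ by at most $u$ in operator norm, by (F2).

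Let $Q=8u^{-2}\log p$. Keep each remaining nonzero entry independently with probability $\pi_{ij}=\min\{1,Q|X_{ij}|\omega_{ij}\}$, and divide it by $\pi_{ij}$ if it is kept. The resulting errors are centered and bounded by $1/(Qu)$. Their variances are at most $|X_{ij}|/(Q\omega_{ij})$, so they sum to at most $1/Q$ in each row and each column. By (F3), the error has norm at most $u$ with probability at least $3/4$.

The expected number of entries kept is at most
$$Q\sum_{i,j}|X_{ij}|(a_i+a'_j)\le2Q.$$
By Markov's inequality, $X$ is therefore within $2u$ of a matrix with at most $4Q$ nonzero entries, all in $[-1,1]$. Round these entries to multiples of $u/p$. This shows that $\mathcal K$ is covered by $\exp(Cu^{-2}\log^2p)$ balls of radius $3u$.

For smaller radii $u$, we use the volumetric bound $(C/u)^{p^2}$. The entropy integral in (F4) then shows that
$$\mathcal T=\{X\in R\mathcal K:\|X\|_F\le1\}\qquad\text{has}\qquad\gamma_2\le CR\log^2p .$$

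*Concentration.* Let $\mathcal T'$ be any set with Frobenius radius at most $2$ and $\gamma_2\le g$, where $\sqrt{\log p}\le g\le\sqrt\ell$. Apply (F4) to the matrices $\ell^{-1/2}I_\ell\otimes Y^\top$, for $Y\in\mathcal T'$. They have $d_F\le2$, $d_{\rm op}\le2/\sqrt\ell$ and $\gamma_2\le g/\sqrt\ell$. For a standard Gaussian matrix $G$ with $\ell$ rows, we obtain
$$\sup_{Y\in\mathcal T'}\big|\ell^{-1}\|GY\|_F^2-\|Y\|_F^2\big|\le Cg/\sqrt\ell$$
with probability at least $1-p^{-3}$.

Use this first with $G=B$ and the transposes of the elements of $\mathcal T$. Then condition on $B$, with $\|B\|\le3\sqrt p$, and use it with $G=A$ and the set $\{XB^\top/\sqrt\ell:X\in\mathcal T\}$. This set has Frobenius radius at most $2$ and $\gamma_2\le CR\sqrt{p/\ell}\log^2p$. The two errors sum to at most $CR\sqrt p\log^2p/\ell\le\varepsilon$. ∎

**Proof of Lemma 3.** Given $\Theta$ and $H$, let $V$ be the set of vertices within distance $L$, in the graph of $\Theta$, of the indices of the nonzero rows of $H$. Then $|V|\le\min\{3kb^L,p\}$. Let $\tilde J$ agree with $J(\Theta)$ on $V\times V$ and vanish elsewhere.

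Walks of length at most $L$ from those indices stay in $V$, so $U_L(\Theta)H=T_L(\tilde J)H$. Moreover, $\|\tilde J\|\le1$. Together, $\tilde J$ and $H$ have at most $C\min\{kb^L,p\}$ nonzero entries, all in $[-1,1]$.

Group the pairs $(\tilde J,H)$ according to their supports and to the rounding of their entries on a grid of mesh $p^{-5}$. There are at most $\exp(C\min\{kb^L,p\}\log p)$ groups. Within a group, corresponding matrices differ by at most $p^{-4}$ in Frobenius norm.

For symmetric $J_1,J_2$ of norm at most $1$, we have
$$\|T_L(J_1)-T_L(J_2)\|_F\le L^2\|J_1-J_2\|_F.$$
Indeed, $|T_L'|\le L^2$ on $[-1,1]$, and eigenpairs $(\lambda_1,z_1)$ of $J_1$ and $(\lambda_2,z_2)$ of $J_2$ satisfy
$$z_1^\top\big(f(J_1)-f(J_2)\big)z_2=\big(f(\lambda_1)-f(\lambda_2)\big)z_1^\top z_2$$
for every polynomial $f$. One representative from each group thus gives a net of radius $(L^2+1)p^{-4}\le p^{-2}$. ∎

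**Proof of Lemma 4.** Transposing if necessary, assume that $h\ge h'$. Apply (F1) with $u=2\sqrt{h'}$ and take a union bound. With probability at least $1-2e^{-h'}$, all $V\in\mathcal V$ satisfy
$$\|BV\|_F\le\sqrt{\ell k}+2\sqrt{h'},\qquad\|BV\|\le\sqrt\ell+3\sqrt{h'} .$$
Condition on $B$. Apply (F1) with $u=\sqrt{6h}$ to the at most $e^{2h}$ matrices $U(BV)^\top$. With probability at least $1-e^{-h}$, all pairs satisfy
$$\|AUV^\top B^\top\|_F\le\sqrt\ell\big(\sqrt{\ell k}+2\sqrt{h'}\big)+\sqrt{6h}\big(\sqrt\ell+3\sqrt{h'}\big).\qquad∎$$

**Proof of Proposition 3.** Let $k$ range over the powers of two up to $(2\Delta+1)p$, and let $L,L'\le L_1$. Write
$$g=\min\{b^L,p/k\},\qquad g'=\min\{b^{L'},p/k\}.$$
Apply Lemma 4 to the nets of $\mathcal U(L,k)$ and $\mathcal U(L',k)$, with $h=Ckg\log p$ and $h'=Ckg'\log p$. For $C$ large, both are at least $\max\{k,4\log p\}$. There are $O(\log^3p)$ triples $(k,L,L')$. So all these bounds, together with $\mathcal E$, hold with probability at least $1-p^{-2}$.

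On $\mathcal E$, passing from the nets to the full sets changes $\|AUV^\top B^\top\|_F$ by at most $9p\cdot\sqrt p\cdot2p^{-2}\le18$, which is absorbed in the constant.

Now fix $\Theta,\Theta'$ and sort the nonzero entries of $D$ by decreasing magnitude. Let $D_k$ contain the entries of ranks $k,\dots,2k-1$, so that $D=\sum_kD_k$. These entries have magnitude at most $\|D\|_F/\sqrt k$. By (F2),
$$\|D_k\|\le\lambda_k:=(2\Delta+1)\|D\|_F/\sqrt k .$$
Let $\Pi_k$ be the coordinate projector on the nonzero columns of $D_k$. Then $U_L(\Theta)D_kU_{L'}(\Theta')=\lambda_kUV^\top$, where
$$U=U_L(\Theta)D_k/\lambda_k\in\mathcal U(L,k),\qquad V=U_{L'}(\Theta')\Pi_k\in\mathcal U(L',k).$$
Consequently,
$$\big\|\mathcal A\big(U_L(\Theta)D_kU_{L'}(\Theta')\big)\big\|_F\le C\|D\|_F\Big[1+\log p\Big(\sqrt{\tfrac g\ell}+\sqrt{\tfrac{g'}\ell}+\tfrac{\sqrt{kgg'}}\ell\Big)\Big].\tag{5}$$

We have $q^2\le b^{\beta-1}$ and $g\le b^{L(1-\beta)}(p/k)^\beta$. Hence
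$$q^{2L}g\le(p/k)^\beta,$$
and the same holds for $q^{2L'}g'$. As $\beta\ge1/2$, this gives
$$q^{L+L'}\big(\sqrt g+\sqrt{g'}\big)\le2p^{\beta/2},\qquad q^{L+L'}\sqrt{kgg'}\le\sqrt k\,(p/k)^\beta\le p^\beta .$$

Multiply (5) by $c_Lc_{L'}\le4q^{L+L'}$, and sum over $k$ and over $L,L'\le L_1$ with $\max\{L,L'\}>L_0$. The first term in the bracket contributes at most $Cq^{L_0}\log p\,\|D\|_F$. Since $\ell\ge p^\beta$, the others contribute at most $C\sqrt{p^\beta/\ell}\,\log^4p\,\|D\|_F$.

The terms with $\max\{L,L'\}>L_1$ have Frobenius norms summing to at most $Cp^{-2}\|D\|_F$. On $\mathcal E$, the operator $\mathcal A$ has norm at most $9p/\ell$, so their contribution is at most $C\|D\|_F/(p\ell)$, which is absorbed in the previous bound. We conclude with $\|D\|_F\le\kappa^2\|X\|_F$. ∎

**Proof of Theorem 3.** Let $\varepsilon=\delta/5$ and $L_0=\lceil2\log\log p/\log(1/q)\rceil$. Normalize $\|X\|_F=\|H\|_F=1$, and write $X=X_1+X_2$ with $X_1=X_{\le L_0}$.

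By (4) and Proposition 3, if $\ell\ge p^\beta\log^{10}p$, then
$$\|X_2\|_F\le\varepsilon,\qquad\|\mathcal A(X_2)\|_F\le\varepsilon.$$
Also, $X_1$ is $s_0$-sparse with $s_0\le\log^Cp$. Proposition 2 with $R=\sqrt{s_0+s}$ gives
$$\big|\|\mathcal A(Y)\|_F^2-\|Y\|_F^2\big|\le\varepsilon\|Y\|_F^2\qquad\text{for all }(s_0+s)\text{-sparse }Y.$$

Taking $Y=X_1$ yields $|\|\mathcal A(X)\|_F-1|\le4\varepsilon$, which proves (2). Taking $Y=X_1\pm H$ and polarizing yields
$$|\langle\mathcal A(X_1),\mathcal A(H)\rangle-\langle X_1,H\rangle|\le\tfrac\varepsilon2(\|X_1\|_F^2+1)\le\tfrac52\varepsilon .$$
The two inner products involving $X_2$ add at most $(1+\sqrt2)\varepsilon$. This proves (3). ∎

### A.4 Proofs of Section 3

**Proof of Lemma 1.** Let $\epsilon=\|K-\Theta\|_F$. In row $i$, match each neighbor $j\notin N_i$ of $i$, in the graph of $\Theta$, to a distinct non-neighbor $j'\in N_i$. This is possible because $|N_i|=\Delta$. Since $|K_{ij}|\le|K_{ij'}|$ and $\Theta_{ij'}=0$,
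$$|\Theta_{ij}|\le|(K-\Theta)_{ij}|+|(K-\Theta)_{ij'}| .$$
Summing squares gives $\sum_i\sum_{j\notin N_i\cup\{i\}}\Theta_{ij}^2\le2\epsilon^2$. Let $F$ be the off-diagonal part of $\Theta$ outside $G$. By symmetry, $\|F\|_F\le2\epsilon$.

We now restore the spectral constraint by a diagonal scaling. Put $J=J(\Theta)$ and $J'=J+F/\nu$, whose graph is contained in $G$. Let $\Lambda$ be the diagonal matrix of absolute row sums of $F/\nu$. By diagonal dominance, $\pm J'\preceq I+\Lambda$. With $W=(I+\Lambda)^{-1/2}$, the matrix
$$\Psi=\mu I-\nu WJ'W$$
is therefore feasible for the projection. Using $0\preceq I-W\preceq\Lambda/2$, we get
$$\|\Psi-\Theta\|_F\le\|F\|_F+2\nu\|I-W\|_F\le\|F\|_F+\nu\|\Lambda\|_F\le2(1+\sqrt\Delta)\epsilon .$$
Hence $\|\operatorname{Proj}(K)-\Theta\|_F\le\|\Psi-K\|_F+\epsilon\le(4+2\sqrt\Delta)\epsilon$. ∎

**Proof of Theorem 4, part 1.** Let $C_1=(4+2\sqrt\Delta)\kappa^2$ and $\delta=1/(10C_1)$. By (4), there is a constant $s$ such that every $X\in\mathfrak S-\mathfrak S$ is within $\delta\|X\|_F$ of an $s$-sparse matrix $X'$. This is the parameter of Algorithm 1. Fix $\Phi$ such that $\mathcal E$ holds and (3) holds with parameters $\delta$ and $2s$.

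Consider one iteration. Since $\Theta_k\in\mathfrak M$, the matrix $X=\Sigma-\Theta_k^{-1}$ is a secant, and
$$Z=\mathcal A^*\mathcal A(X)+N,\qquad N=\mathcal A^*(S-\mathcal A(\Sigma)).$$
Let $\Omega$ be the union of the supports of $E$ and $X'$. It has at most $2s$ entries in each row and column. By the optimality of $E$, we have $\|(Z-E)_\Omega\|_F\le\|(Z-X')_\Omega\|_F$. Using (3),
$$\|E-X'\|_F\le2\|(Z-X')_\Omega\|_F\le4\delta\|X\|_F+2\sqrt{2ps}\,\|N\|_{\max}.$$
Step 2 projects on a convex set containing $\Sigma$. Therefore
$$\|M-\Sigma\|_F\le\|E-X\|_F\le5\delta\|X\|_F+2\sqrt{2ps}\,\|N\|_{\max}.$$
By (1) and Lemma 1,
$$\|\Theta_{k+1}-\Theta\|_F\le C_1\|M-\Sigma\|_F\le\tfrac12\|\Theta_k-\Theta\|_F+C\sqrt p\,\|N\|_{\max}.$$
Iterating, we get
$$\|\Theta_k-\Theta\|_F\le2^{-k}\kappa\sqrt p+C\sqrt p\,\|N\|_{\max}.$$

It remains to bound the noise. Let $\widehat\Sigma=\frac1n\sum_tx_tx_t^\top$. Then
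$$N_{ij}=(A^\top Ae_i/\ell)^\top(\widehat\Sigma-\Sigma)(B^\top Be_j/\ell).$$
On $\mathcal E$, both vectors have norm at most $6\sqrt{p/\ell}$. Since $\|\Sigma\|\le1$, the entry $N_{ij}$ is an average of $n$ independent centered variables of sub-exponential norm at most $Cp/\ell$. For $n\ge\log p$, Bernstein's inequality [16, Proposition 5.16] and a union bound give
$$\|N\|_{\max}\le C\,\frac p\ell\sqrt{\frac{\log p}n}$$
with probability at least $1-1/p$. Taking $k=\lceil\log_2n\rceil$ concludes the proof. ∎

**Proof of Theorem 4, part 2.** Replace $\Phi$ by a matrix $U$ with orthonormal rows and the same row space. This gives equivalent observations. The squared norms of the columns $u_i$ of $U$ sum to at most $m$, so at least $p/2$ columns satisfy $\|u_i\|_2^2\le2m/p$. Choose two disjoint sets $V,V'$ of $k=\lfloor p/4\rfloor$ such indices.

Draw a uniform bijection $\pi:V\to V'$ and independent uniform signs $\epsilon_i$. With $\sigma_0,t_0$ as in the proof of Theorem 2 and $0<t\le t_0$, put
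$$M=\sum_{i\in V}\epsilon_iF_{i,\pi(i)},\qquad\Sigma=\sigma_0(I+tM)\in\mathfrak S .$$
Since $z-\log(1+z)\le z^2$ for $z\ge-1/2$,
$$\mathrm{KL}\big(\mathcal N(0,U\Sigma U^\top)\,\|\,\mathcal N(0,\sigma_0I)\big)\le\tfrac12t^2\|UMU^\top\|_F^2 .$$
Averaging over the signs bounds the right-hand side by $\frac12t^2\cdot4k(2m/p)^2\le2t^2m^2/p$. So the mutual information between $(\pi,\epsilon)$ and the data is at most $2nt^2m^2/p$.

Call an estimate *successful* if $\|\widehat\Theta-\Theta\|_F<\sigma_0t\sqrt k/2$. If one value of $\widehat\Theta$ is successful for two models, then $\|M-M'\|_F^2<k$ by (1). Their bijections then agree on at least $k'=\lceil k/2\rceil$ points. A uniform bijection agrees with a given one on at least $k'$ points with probability at most
$$\binom k{k'}\frac{(k-k')!}{k!}=\frac1{k'!}.$$
Thus each value of $\widehat\Theta$ is successful with prior probability at most $1/k'!$. Fano's inequality for approximate recovery [8] gives
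$$\mathbb P(\text{success})\le\frac{2nt^2m^2/p+\log2}{\log(k'!)} .$$
We have $\log(k'!)\ge cp\log p$. Choosing $t^2=\min\{t_0^2,\ c'p^2\log p/(m^2n)\}$ with $c'$ small makes this probability at most $1/2$, which proves the claim. ∎
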